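# Conditional randomization tests under interference without auxiliary randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomization tests under interference often require the analyst to draw focal units at random after seeing the treatment assignment. We ask how much of this randomness is needed. For any design, we give a condition under which a random conditioning mechanism can be replaced by a fixed partition of the assignments. The new test is exactly valid and has nearly the same power, uniformly over all potential outcomes. The condition holds in two-stage designs with bounded household sizes, and we give a two-stage design in which every partition loses most of the power. We then determine the randomness needed to obtain a permutation test. For spillovers in households of two, the number of coin flips must grow linearly with the sample size, although each flip halves the attainable distance from a permutation test, up to constants. In large samples of households with a common size of three or more, no flips are needed.

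## 1. Introduction

A Fisher randomization test derives its validity from the assignment of treatment alone. When units interfere, hypotheses of interest are seldom sharp, and the test must be confined to focal units whose outcomes can be imputed (Aronow, 2012; Athey et al., 2018). Basse, Feller and Toulis (2019), henceforth BFT, allow these units to be drawn from a distribution that depends on the observed assignment. In two-stage designs, their conditioning mechanism yields a permutation test with one informative unit from every household.

The analyst's coin flips are then part of the validity argument. Consider their test of the primary effect in households of two, and fix the flips, so that each household has a default member who is focal whenever the household is untreated. Suppose that treatment does nothing, default members have outcome 0, and their siblings have outcome 1. All control focal outcomes are 0 and about half of the treated ones are 1, so the permutation test rejects with probability tending to one. In contrast, a focal set chosen independently of the assignment can always be held fixed.

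In this paper we ask what the coin flips buy, and how many are needed. We first show that they usually buy no power. Under a condition that can be checked from the design and the mechanism, one fixed partition of the assignments reproduces the power of the random mechanism against all alternatives simultaneously.

We then turn to two-stage designs. With bounded household sizes, the resulting test can be run in polynomial time. With very unequal sizes, the flips can raise the power from at most $3\alpha$ to one. Their other use is to make the test a permutation test. We find the rate at which randomness can be traded for this property, and show that for spillover effects the answer changes between households of two and households of three.

## 2. General Results for Deterministic Conditioning

### 2.1 Conditioning mechanisms

Let $Z\in\{0,1\}^N$ be the assignment, with distribution $\pi$ and support $\Omega$. The potential outcome $Y_i(z)$ depends on $z$ through an exposure, and $H_0$ states that $Y_i(a)=Y_i(b)$ for all $i$, where $a$ and $b$ are two exposures.

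A conditioning mechanism $m(c\mid z)$ draws an event $C$ from a finite set $\mathbb C$. Write $m(c)>0$ for its marginal distribution and $\pi_c(z)=\mathrm{pr}(Z=z\mid C=c)$. Call $z$ and $c$ *compatible* if $\pi_c(z)>0$. A statistic is *imputable* if $T\{z'\mid Y(z'),c\}=T\{z'\mid Y(z),c\}$ for all $z,z'$ compatible with $c$ and all potential outcomes satisfying $H_0$. The p-value is $p(z,c)=\pi_c(E_{z,c})$, where

$$
E_{z,c}=\big[z'\text{ compatible with }c:\ T\{z'\mid Y(z),c\}\ge T\{z\mid Y(z),c\}\big].
$$

Let $\beta(\alpha;Y)=\mathrm{pr}\{p(Z,C)\le\alpha\}$. BFT show that imputability gives $\beta(\alpha;Y)\le\alpha$ for $\alpha\in[0,1]$ under $H_0$. We include ties in $E_{z,c}$, as this requires.

**Definition 1.** A *purification* of $m$ is a partition of $\Omega$ in which each cell $A$ has a label $c_A\in\mathbb C$ compatible with all its members. For $z\in A$, its p-value is $p^*(z)=\pi_A(E_{z,c_A})$, where $\pi_A=\pi(\cdot\mid A)$.

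Conditioning on the cell is a deterministic mechanism under which $T$ remains imputable. Every purification is therefore valid in finite samples. Let $\beta^*$ be its power function. We say that it *matches $m$ to within $x$* if

$$
\beta(\alpha-x;Y)-x\ \le\ \beta^*(\alpha;Y)\ \le\ \beta(\alpha+x;Y)+x\qquad\text{for all }\alpha\text{ and all }Y.
$$

Our bounds depend on the statistic through one number. Let $\mathcal F$ consist of $\Omega\times\mathbb C$, the sets $E_{z,c}\times\mathbb C$, and the rejection regions $\{(z,c)\text{ compatible}:p(z,c)\le\alpha\}$, as $z$, $c$, $\alpha$ and $Y$ vary. Put $D=\log(2|\mathcal F|)$, so that $D\ge\log4$.

For the difference in focal means, $D=O(N^2)$ whenever $\log|\mathbb C|=O(N)$. Indeed, the sets $E_{z,c}$ are determined by at most $h=|\Omega|^2|\mathbb C|$ linear inequalities in the $2N$ numbers $Y_i(a),Y_i(b)$. By Sauer's lemma these have at most $(h+1)^{2N}$ truth patterns, and each pattern contributes at most $2h+1$ sets.

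### 2.2 Purifying a conditioning mechanism

Given $C$, let $Z'$ be an independent second draw from $\pi_C$, and define

$$
\Lambda=\pi_C(Z)\,\frac{\pi(Z')}{\pi(Z)}. \tag{1}
$$

The first factor is small when conditioning leaves many plausible assignments. The second compares their probabilities under the design.

**Theorem 1.** *Consider any design, conditioning mechanism and imputable statistic. For $\delta\in(0,1)$, let*

$$
\epsilon=24\,\mathrm{pr}(\Lambda>\delta^2)^{1/2}+14\,(\delta D)^{1/2}.
$$

*There is a purification that matches $m$ to within $\epsilon^{1/2}$.*

No assumption is made on the outcomes, and one partition serves for all of them. The proof makes each cell a representative subsample of some $\pi_c$. All proofs are in the Appendix. In the next two examples we take $D=O(N^2)$.

**Example 1.** If all assignments are equally likely, as under complete or stratified randomization, then $\Lambda=\pi_C(Z)$. The error can be made to vanish whenever $N^4\pi_C(Z)\to0$ in probability.

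**Example 2.** Under a Bernoulli design with fixed treatment probability, $\log\{\pi(Z')/\pi(Z)\}=O_p(N^{1/2})$. Taking $\delta=N^{-3}$, the error vanishes whenever $N^{-1/2}\log\pi_C(Z)\to-\infty$ in probability. This holds on any network and for any exposure mapping.

The quantity $\Lambda$ also describes an obstruction. In any purification, let $A$ be the observed cell, draw $Z'$ from $\pi_A$, and evaluate (1) at $C=c_A$. Since $\pi(Z')\le\pi(A)$, we have $\Lambda\le\pi_{c_A}(Z)/\pi_A(Z)$, and hence $E(\Lambda)\le1$. Partitions therefore cannot imitate the joint behaviour of $(Z,Z',C)$ unless $\Lambda$ is bounded in probability. Proposition 1 shows that such a failure can be costly.

## 3. Coin flips in two-stage randomized trials

### 3.1 Two-stage randomized trials

There are $K$ households, of sizes $n_k\ge2$, whose members are labelled modulo $n_k$. A uniformly random set $W$ of $K_1$ households is treated, and $K_0=K-K_1$. In each $k\in W$, a uniformly chosen member $J_k$ receives treatment. A unit has the primary exposure if it is treated, the spillover exposure if a housemate is treated, and the control exposure otherwise. The hypotheses $H_0^p$ and $H_0^s$ equate control outcomes with primary and spillover outcomes, respectively.

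The mechanism $m_0$ of BFT draws a focal member $U_k$ of each household, uniformly among those with one of the two contrasted exposures. Its conditioning event can be identified with $U=(U_1,\ldots,U_K)$, which is uniform and independent of $W$. The test permutes $W$.

Unless stated otherwise, $T$ is the difference in focal means, and $\beta$ and $D$ refer to $m_0$. Statements about large $K$ assume $\kappa\le K_1/K\le1-\kappa$ for a fixed $\kappa>0$.

### 3.2 Coin flips and power

**Theorem 2.** *Suppose that $n_k\le\bar n$ for a fixed $\bar n$, and consider either hypothesis. There is $\theta>0$ such that, for large $K$, some purification matches $m_0$ to within $e^{-\theta K}$.*

*Moreover, for each $q>0$ and large $K$, some purification matches $m_0$ to within $K^{-q}$ and is specified by tables of size polynomial in $K$. Given the tables, finding the focal set and sampling exactly from the observed cell take polynomially many operations.*

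The tables are drawn once, without using any data, and the test is valid however they turn out. Some restriction on the household sizes is necessary.

**Proposition 1.** *Let $n_k=2^k$ and $K_1=1$. Suppose that primary outcomes equal 1 and all other potential outcomes equal 0. For testing $H_0^p$ at level $\alpha\ge1/K$, the mechanism $m_0$ has power one. Every deterministic mechanism, with any imputable statistic, has power at most $3\alpha$.*

### 3.3 Coin flips and permutation tests

From now on all households have size $n$. Call a mechanism *full* if $C$ specifies a focal member $U_k$ of every household, always with one of the contrasted exposures. Define its *defect* as the expected total variation distance

$$
d(m)=E\,d_{\rm TV}\{\mathrm{pr}(W\in\cdot\mid C),\ \mathrm{Unif}\}.
$$

Zero defect means that the conditional test is the ordinary permutation test. The mechanism has *list size $L$* if, for each assignment, at most $L$ values of $U$ can occur. A mechanism using at most $r$ coin flips has list size $2^r$. We write $H$ for Shannon entropy.

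**Theorem 3.** *Consider $H_0^p$ with any $n\ge2$, or $H_0^s$ with $n=2$.*

*(i) A full mechanism with zero defect satisfies*

$$
H(C\mid Z)\ \ge\ s\log n-\log\frac{n(K_1+1)}{K_1+n-(n-1)s}
$$

*for each integer $0\le s\le K_0$ with $(n-1)s<K_1+n$. A deterministic full mechanism with zero defect exists if and only if there is a maximum distance separable code, that is, a subset of $\mathbb Z_n^K$ that projects bijectively onto every set of $K_1$ coordinates.*

*(ii) A full mechanism with list size $L$ satisfies, for each integer $1\le j\le K_1/2$,*

$$
d(m)\ \ge\ \frac15\left\{\frac1{n^{2j}L}-\binom{K_0+2j}{j}^{-1}\right\}.
$$

*(iii) If $n$ is a prime power and $L=n^r$ for an integer $r\ge0$, some full mechanism with list size $L$ has $d(m)\le2/L$.*

For fixed $n$, part (i) shows that zero defect requires a number of flips linear in $K$. If $K_1/K$ tends to a limit above $1-1/n$, we may take $s=K_0$. The entropy $K_0\log n$ used by $m_0$ is then optimal up to an additive constant.

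Approximate permutation tests are much cheaper. Fix a prime power $n$ and $q>0$, and take $j=\lfloor q\rfloor+1$. For large $K$, parts (ii) and (iii) give

$$
\min\{d(m):m\text{ is full with list size }L\}\asymp1/L\qquad\text{uniformly for }1\le L\le K^q.
$$

The mechanism in (iii) only requires solving a linear system over a finite field.

### 3.4 A deterministic permutation test for spillovers

In Theorem 3, the assignment forces the focal member of each treated household. For spillovers with $n\ge3$ a choice remains, and this removes the obstruction.

**Theorem 4.** *Consider $H_0^s$ with fixed $n\ge3$. For large $K$ there is a deterministic full mechanism with zero defect such that*

$$
\sup_{\alpha,Y}|\beta^*(\alpha;Y)-\beta(\alpha;Y)|\le(D/n^{K_1})^{1/2}=O(Kn^{-K_1/2}).
$$

When enough households are treated, there is a procedure that runs in linear time. Before the experiment, divide the households into $K_G$ groups of at most $n-1$ households each. Fix an integer $r\ge0$ and a table of offsets $v(s)\in\mathbb Z_n^K$, indexed by $s\in\mathbb Z_n^r$. Arithmetic on labels is modulo $n$.

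**Proposition 2.** *Suppose that $K_1\ge K_G+r$, and consider the following procedure:*

1. *in each group $g$ containing a treated household, call the first one its leader $k_g$, and record the digit $J_k-J_{k_g}$ for every other treated household $k$ in the group;*
2. *reading these digits in order, give one to each leaderless group as its shift $x_g$, and let the next $r$ form $s$;*
3. *in each group with a leader, set $x_g=J_{k_g}+e$, where $e\ge0$ is the least integer for which $x_g+v_k(s)\ne J_k$ for all treated $k$ in the group;*
4. *take $U_k=x_g+v_k(s)$ for every household $k$ in group $g$, and run the permutation test.*

*For every table, this is a deterministic full mechanism for $H_0^s$ with zero defect. For at least three quarters of all tables, $\sup_{\alpha,Y}|\beta^*-\beta|\le(D/n^r)^{1/2}$.*

Thus $r=O(\log K)$ suffices for a polynomially small difference in power.

### 3.5 Comparison with existing methods

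Puelz et al. (2022) construct tests from partitions of the assignments into bicliques, and observe that the mechanism of BFT uses an overlapping cover instead. Zhang and Zhao (2023) also base conditional tests on partitions, treating the analyst's randomness as an optional addition. Focal-unit tests continue to be developed (Liu et al., 2026; Yanagi, 2026). We know of no earlier general comparison between the power of random mechanisms and that of partitions, nor of a lower bound on the randomness a mechanism needs.

The elimination of randomization goes back to Dvoretzky et al. (1951), who treat atomless distributions. Our construction uses the random codebook and likelihood encoder of channel simulation (Wyner, 1975; Cuff, 2013), and is related to the Poisson representation of Li and El Gamal (2018). Reproducing the law of $(Z,C)$ on average over a seed is not enough here. For one fixed seed, the cells must also reproduce the conditional laws from which p-values are computed. The use of a short table of seeds in Proposition 2 follows Newman (1991).

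Filling in a partly forced word with a linear code, as in Theorem 3(iii), is familiar from coding for defective memories and steganography (Kuznetsov and Tsybakov, 1974; Fridrich et al., 2005). The common shift in Proposition 2 is the masking device of Wachter-Zeh and Yaakobi (2016). Part (i) of Theorem 3 reduces to the orthogonal array bound of Friedman (1992) and Bierbrauer (1995), whose argument we reproduce in entropy form. Part (ii) uses a moment inequality in the style of Welch (1974). Its closest relative is Alon et al. (2024), who bound the fraction of coordinate sets onto which a small binary code projects surjectively. Our bound must also cover projections that are only approximately uniform.

### 3.6 Application to the school attendance design

The Philadelphia experiment analysed by BFT has 3,169 households with two students. Their reported figures imply that $K_1=2{,}092$ of these were treated. On this subset, $m_0$ uses 1,077 coin flips.

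By Theorem 3(i), every full mechanism giving the exact permutation distribution uses more than 1,074.9 bits. By (iii), twenty flips suffice for a defect below $2\times10^{-6}$. By (ii), a full mechanism with no flips has defect above 0.049. Had the households contained three students each, Proposition 2 would have given an exact permutation test with no flips.

## 4. Discussion

A purified test is valid by virtue of the experiment's randomization alone, and its p-value is a fixed function of the data. That function still depends on the partition, which should be registered in advance. Purification does not make the p-values from different partitions agree. The constants in Theorem 2 have not been optimized, and the explicit constructions of Theorem 3(iii) and Proposition 2 are easier to use.

Theorem 1 leaves open the boundary case in which $\Lambda$ is bounded in probability but not small. Unequal household sizes also raise arithmetic obstacles to Theorem 4. Suppose that at least $K_1$ households have size three and at least $K_1$ have size four. A deterministic $U$ independent of $W$ would have probabilities that are multiples of both $3^{-K_1}$ and $4^{-K_1}$. It would be constant, so the mechanism could not be full. Permuting within size classes avoids this obstacle.

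## Appendix A. Proofs of theorems and statements

### A.1 Proof of Theorem 1

Write $\mu f$ for the integral of $f$ under $\mu$. For a purification with label map $c(z)$, and a finite family $\mathcal G$ of functions $\Omega\times\mathbb C\to[0,1]$, define

$$
\Delta_1=\max_{f\in\mathcal G}\big|Ef\{Z,c(Z)\}-Ef(Z,C)\big|,\qquad
\Delta_2=\sum_A\pi(A)\max_{f\in\mathcal G}\big|(\pi_A-\pi_{c_A})f(\cdot,c_A)\big|.
$$

**Lemma 1.** *If $\mathcal G$ contains the constant 1 and $D\ge\max\{1,\log(2|\mathcal G|)\}$, some purification has $\Delta_1+\Delta_2\le\epsilon$, with $\epsilon$ as in Theorem 1.*

*Proof.* Put $\tau=(\delta D)^{1/2}$. We may assume $\tau\le1$, since $\Delta_1+\Delta_2\le2$.

We use Bernstein's maximal inequality (Boucheron et al., 2013, Chapter 2). Suppose that each $X_f$ is a centred sum of independent terms in $[0,h]$, or a centred Poisson sum with jumps in $[0,h]$, and has variance at most $\sigma^2$. Then

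$$
E\max_{f\in\mathcal G}|X_f|\le(2\sigma^2D)^{1/2}+hD/3. \tag{2}
$$

*Step 1: a target mass for each cell.* Given $C=c$, the variables $\xi=\pi(Z')/\delta$ and $\zeta=\delta\pi(Z)/\pi_c(Z)$ are independent. Let

$$
\eta_c=\mathrm{pr}(\xi>\zeta\mid c)=\mathrm{pr}(\Lambda>\delta^2\mid c).
$$

Let $w(c)$ be the largest point in the support of $\xi$ with $\mathrm{pr}\{\xi\ge w(c)\mid c\}\ge\eta_c^{1/2}$. Maximality gives $\mathrm{pr}\{\xi>w(c)\mid c\}\le\eta_c^{1/2}$, and independence gives $\mathrm{pr}\{\zeta<w(c)\mid c\}\le\eta_c^{1/2}$. Thus

$$
\pi(z)\le\delta w(c),\qquad w(c)\pi_c(z)\le\delta\pi(z) \tag{3}
$$

both hold outside a set of $\pi_c$-probability at most $2\eta_c^{1/2}$.

Retain $c$ if $w(c)\le2\delta$. If $c$ is not retained, summing the second inequality shows that (3) holds with probability below $1/2$, so $4\eta_c^{1/2}>1$. Call a compatible pair *good* if $c$ is retained and (3) holds. By Jensen's inequality,

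$$
\rho:=\mathrm{pr}\{(Z,C)\text{ is not good}\}\le4\,\mathrm{pr}(\Lambda>\delta^2)^{1/2}.
$$

*Step 2: a random partition.* Independently for each retained $c$, create a Poisson number of empty cells labelled $c$, with mean $m(c)/w(c)$. Index the cells by $j$, with labels $c_j$ and $w_j=w(c_j)$. Set

$$
q_j(z)=\frac{w_j\pi_{c_j}(z)}{\pi(z)}\,\mathbb I\{(z,c_j)\text{ is good}\}\le\delta,\qquad S(z)=\sum_jq_j(z).
$$

Independently over $z$, place $z$ in cell $j$ with probability $q_j(z)/\max\{1,S(z)\}$. Each unplaced assignment becomes a singleton with any compatible label. Let $R$ be the total mass of these singletons.

We have $ES(z)=\mathrm{pr}(\text{good}\mid Z=z)\le1$ and $\mathrm{var}\,S(z)\le\delta$. Since $\min(1,S)\ge S-|S-ES|$, it follows that $ER\le\rho+\tau$.

*Step 3: error within cells.* Let $\pi^j$ be the unnormalized restriction of $\pi$ to cell $j$. Given the Poisson counts, its mean is

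$$
\nu_j(z)=\frac{\pi(z)q_j(z)}{\max\{1,S(z)\}}\le w_j\pi_{c_j}(z).
$$

Hence

$$
e_j:=\max_f\big|(\pi^j-w_j\pi_{c_j})f(\cdot,c_j)\big|\le w_j-\nu_j(\Omega)+\max_f\big|(\pi^j-\nu_j)f(\cdot,c_j)\big|.
$$

By (3), the summands in $\pi^jf$ lie in $[0,\delta w_j]$ and have total variance at most $\delta w_j^2$. By (2), the last maximum has conditional mean at most $2\tau w_j$. Also $E\sum_jw_j\le1$ and $E\sum_j\nu_j(\Omega)=1-ER$. Therefore $E\sum_je_j\le\rho+3\tau$.

Taking $f=1$ gives $|\pi^j(\Omega)-w_j|\le e_j$, so cell $j$ contributes at most $2e_j$ to $\Delta_2$. Adding the singletons, $E\Delta_2\le3\rho+7\tau$.

*Step 4: error across cells.* The labels that are not retained have total probability at most $\rho$. Thus

$$
\Delta_1\le R+\sum_je_j+\rho+\max_f\Big|\sum_jw_j\pi_{c_j}f(\cdot,c_j)-\sum_{c\text{ retained}}m(c)\pi_cf(\cdot,c)\Big|.
$$

The last term involves centred Poisson sums with jumps and variances at most $2\delta$. By (2), its mean is at most $3\tau$. So $E\Delta_1\le3\rho+7\tau$, and some realization has $\Delta_1+\Delta_2\le6\rho+14\tau\le\epsilon$. ∎

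To prove the theorem, assume $\epsilon\le1$, since otherwise there is nothing to show. Apply the lemma to the indicators of the sets in $\mathcal F$, and fix $Y$. Since $\mathcal F$ contains the sets $E_{z,c}\times\mathbb C$,

$$
E\big|p^*(Z)-p\{Z,c(Z)\}\big|\le\Delta_2.
$$

Since it contains the rejection regions, the distribution functions of $p\{Z,c(Z)\}$ and $p(Z,C)$ differ by at most $\Delta_1$. Markov's inequality gives

$$
\beta^*(\alpha;Y)\le\beta(\alpha+\epsilon^{1/2};Y)+\Delta_1+\epsilon^{-1/2}\Delta_2\le\beta(\alpha+\epsilon^{1/2};Y)+\epsilon^{1/2}.
$$

The lower bound follows in the same way. ∎

### A.2 Proof of Theorem 2

Let $\tilde\pi$ be the design that treats households independently with probability $K_1/K$, with the same second stage. Then $\pi=\tilde\pi(\cdot\mid\Omega)$. Since $K_1$ is the binomial mode, $\gamma=\tilde\pi(\Omega)\ge1/(K+1)$. Under $\tilde\pi$ and $m_0$, households are independent and $U$ is independent of $W$. In particular, $\tilde\pi_c(\Omega)=\gamma$ for all $c$. Regard the members of $\mathcal F$ as indicator functions that vanish outside $\Omega\times\mathbb C$.

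*One block.* Divide the households into blocks of sizes between $\ell$ and $2\ell$. Within a block, $\tilde\pi_C(Z)\le(1-\kappa)^\ell$. Take $\delta^2=(1-\kappa)^{\ell/2}$. Then $\Lambda>\delta^2$ implies

$$
\log\tilde\pi(Z')-\log\tilde\pi(Z)>\kappa\ell/2.
$$

The two logarithms have the same mean, and each is a sum of at most $2\ell$ independent terms in $[\log(\kappa/\bar n),0]$. Apply Hoeffding's inequality to each. For any family of logarithmic size $O(K^2)$, Lemma 1 then gives a purification of the block with error $O(Ke^{-\theta'\ell})$, where $\theta'>0$ depends only on $\kappa$ and $\bar n$.

*Combining blocks.* Purify the blocks in order. For the current block, use the constant 1 and the following functions derived from each $f\in\mathcal F$:

- $f$ averaged over the purified joint laws of assignment and label in earlier blocks, and over the original joint laws in later blocks;
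- for every choice of cells in earlier blocks and labels in later blocks, $f$ averaged over the corresponding conditional laws of the assignments, with the labels held fixed.

There are $e^{O(K)}$ such choices, so the family has logarithmic size $O(K^2)$. Form the product partition and replace the blocks one at a time. The first collection bounds its $\tilde\Delta_1$ by the sum of the blockwise values of $\Delta_1$, and the second does the same for $\tilde\Delta_2$. Thus $\tilde\Delta_1+\tilde\Delta_2=O(K^2e^{-\theta'\ell})$.

*Fixing the number treated.* Intersect each product cell with $\Omega$. Under $\pi$ we have $\Delta_1=\tilde\Delta_1/\gamma$. Suppose that a product cell $A$ has label $c$, error $e_A=\max_f|(\tilde\pi_A-\tilde\pi_c)f|$, and $\gamma_A=\tilde\pi_A(\Omega)>0$. Because $\Omega\times\mathbb C\in\mathcal F$, we have $|\gamma_A-\gamma|\le e_A$. Also $\tilde\pi_cf\le\gamma$, so

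$$
\left|\frac{\tilde\pi_Af}{\gamma_A}-\frac{\tilde\pi_cf}{\gamma}\right|\le\frac{2e_A}{\gamma_A}.
$$

The new cell has mass $\tilde\pi(A)\gamma_A/\gamma$, which gives $\Delta_2\le2\tilde\Delta_2/\gamma$. Therefore $\Delta_1+\Delta_2=O(K^3e^{-\theta'\ell})$.

By the last part of A.1, the purification matches $m_0$ to within the square root of this bound. Taking $\ell=K$ proves the first claim. For the second, take $\ell$ to be a large multiple of $\log K$. Each block then has at most $(\bar n+1)^{2\ell}=K^{O(1)}$ assignments, whose cells and labels can be tabulated. The conditional law in the observed cell is a product of tabulated laws, conditioned on the treated counts summing to $K_1$. It can be sampled exactly by dynamic programming over the partial sums. ∎

### A.3 Proof of Proposition 1

Under $m_0$, exactly one focal outcome equals 1, and the p-value is always $1/K$.

For a deterministic mechanism, identify an assignment with its treated unit $i$. The observed outcome vector is the coordinate vector $\mathbf e_i$. Let $A$ be the cell of $i$, and call $i$ *solitary* if $A$ contains no other unit of its household.

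Suppose that $A$ contains a housemate $i'$. Consider the potential outcomes in which the control and primary outcomes of $i$ equal 1 and everything else equals 0. They satisfy $H_0^p$, with $Y(i)=\mathbf e_i$ and $Y(i')=0$. Imputability gives $T(z'\mid\mathbf e_i,A)=T(z'\mid0,A)$ for all $z'\in A$. So the p-value at $i$ is the one obtained when all potential outcomes are zero. By validity, the rejecting assignments that are not solitary have total probability at most $\alpha$.

A solitary $i$ can reject only if $\pi(i)\le\alpha\pi(A)$. The solitary members of $A$ have distinct probabilities of the form $2^{-k}/K$. Those that reject therefore have total probability at most $2\alpha\pi(A)$. Summing over cells completes the proof. ∎

### A.4 Proof of Theorem 3

Write $t=K_1$. In the cases considered, $J_k$ and $U_k$ determine each other for $k\in W$. We can thus identify $Z$ with $(W,U_W)$, where $U_W$ is uniform given $W$.

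*Part (i).* Zero defect makes $U$ independent of $W$. Every $t$ coordinates of $U$ are then jointly uniform, and

$$
H(C\mid Z)\ge H(U\mid W,U_W)=H(U)-t\log n. \tag{4}
$$

Let $f$ be the density of the first $t+s$ coordinates with respect to the uniform law. Its Fourier coefficients of weights $1,\ldots,t$ vanish. The adjacency operator $\mathsf A$ of the Hamming graph has eigenvalue $(n-1)(t+s)-ni$ on characters of weight $i$. With $g=t+n-(n-1)s>0$, nonnegativity of $f$ gives

$$
0\le\langle f,\mathsf Af\rangle\le(n-1)(t+s)-g(\|f\|_2^2-1).
$$

Hence $\|f\|_2^2\le n(t+1)/g$. Jensen's inequality gives $H(U)\ge(t+s)\log n-\log\|f\|_2^2$, and (4) yields the bound.

If the mechanism is deterministic, independence implies that every projection $u\mapsto u_W$ is injective on the support of $U$. Each is also surjective, so the support is a code of the stated kind. Conversely, given such a code, let $C=U$ be the unique codeword extending the forced labels. It is uniform on the code for every $W$.

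*Part (ii).* Put $d=d(m)$. Let $P$ be the law of $(W,U)$ and $Q$ the product of its marginals. Since $C$ determines $U$, we have $d_{\rm TV}(P,Q)\le d$.

Split $W$ uniformly into sets $S$ and $R$ of sizes $t-2j$ and $2j$, and let $V=(S,U_S)$. Under $Q$, given $V$, the set $R$ is a uniform $2j$-subset of $S^c$ and is independent of $U$. Let $\mu$ be the conditional law of $U$ given $V$ under $Q$. We bound its collision probability from both sides.

Given $V$ and $R$, take the union of the mechanism's lists over the $n^{2j}$ possible values of $U_R$. This union has at most $n^{2j}L$ elements. It contains $U$ with $P$-probability one, and so with $Q$-probability at least $1-d$. The Cauchy–Schwarz and Jensen inequalities give

$$
E_Q\sum_u\mu(u)^2\ge\frac{(1-d)^2}{n^{2j}L}. \tag{5}
$$

Under $P$, the vector $U_R$ is uniform given $(V,R)$. The two laws of $(V,R,U_R)$ are within $d$ of each other, as are the two laws of $(V,R)$. Writing $\mu_R$ for the marginal of $\mu$ on $R$, the triangle inequality gives

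$$
E_Q\,d_{\rm TV}(\mu_R,\mathrm{Unif})\le2d. \tag{6}
$$

Let $\omega$ be a primitive $n$th root of unity, and put $\chi_I(u)=\omega^{\sum_{k\in I}u_k}$. Given $V$, let $I,I'$ be independent uniform $j$-subsets of $S^c$, and let $U,U'$ be independent draws from $\mu$. Then

$$
E_{I,I'}|\mu(\chi_I\bar\chi_{I'})|^2=E_{U,U'}|E_I\chi_I(U-U')|^2\ge\sum_u\mu(u)^2. \tag{7}
$$

The event $I=I'$ has probability $\binom{K_0+2j}{j}^{-1}$. On its complement, extend $I\cup I'$ uniformly to a $2j$-subset $R$ of $S^c$. By symmetry this subset is uniform. The character $\chi_I\bar\chi_{I'}$ is nontrivial and depends only on the coordinates in $R$, so

$$
|\mu(\chi_I\bar\chi_{I'})|^2\le|\mu(\chi_I\bar\chi_{I'})|\le2d_{\rm TV}(\mu_R,\mathrm{Unif}).
$$

Combining this with (5)–(7),

$$
\frac{(1-d)^2}{n^{2j}L}\le\binom{K_0+2j}{j}^{-1}+4d.
$$

The claim follows because $(1-d)^2\ge1-2d$ and $n^{2j}L\ge4$.

*Part (iii).* Identify the labels with the field of order $n$, and draw a uniform $K\times(t+r)$ matrix $G$. For fixed $W$, the rows indexed by $W$ are dependent with probability at most $\sum_{i<t}n^{i-t-r}\le1/L$. Fix $G$ for which the fraction $\rho$ of such bad sets is at most $1/L$.

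If $W$ is not bad, draw $x$ uniformly from the $L$ solutions of $G_Wx=U_W$, and set $C=U=Gx$. Given any such $W$, the vector $x$ is uniform on the whole space. So, given $C$, the set $W$ is uniform among those that are not bad, which is at distance $\rho$ from the uniform law.

If $W$ is bad, complete $U_W$ in a fixed way, and use a separate conditioning event that records $Z$. This case has probability $\rho$, so $d(m)\le2\rho$. ∎

### A.5 Proof of Theorem 4

Write $t=K_1$ and $M=n^t$. Draw $u^1,\ldots,u^M$ independently and uniformly from $\mathbb Z_n^K$. Say that $u$ *avoids* $x\in\mathbb Z_n^W$ if $u_k\ne x_k$ for all $k\in W$.

We claim that, with probability tending to one, for every $W$ there is a bijection $x\mapsto j_W(x)$ onto $\{1,\ldots,M\}$ such that $u^{j_W(x)}$ avoids $x$. Granting this, set $C=U=u^{j_W(J)}$, where $J=(J_k)_{k\in W}$. This mechanism is deterministic and full. The index $j_W(J)$ is uniform given $W$, so the defect is zero.

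*Power.* The permutation p-value depends on the assignment and focal set only through $(W,U)$. For a rejection region in $\mathcal F$, let $\psi(u)\in[0,1]$ be the fraction of sets $W$ that reject with focal set $u$. Then $\beta=E\psi(u^1)$ and $\beta^*=M^{-1}\sum_j\psi(u^j)$. By Hoeffding's inequality, all these differences are at most $(D/M)^{1/2}$, except with probability at most $2|\mathcal F|e^{-2D}\le1/4$.

*Concentration.* To prove the claim, fix $W$. Let $\lambda$ be the uniform law on $\mathbb Z_n^W$, and put $B=\{n/(n-1)\}^t$. Define

$$
f_j(x)=B\,\mathbb I(u^j\text{ avoids }x),\qquad\Gamma(x,x')=\frac1M\sum_jf_j(x)f_j(x').
$$

Then $\lambda f_j=1$. Let $\mathsf P$ be the Markov kernel that moves each coordinate independently to a uniformly chosen different label. The mean $\Gamma_0=E\Gamma$ is the density of $\mathsf P^2$ with respect to $\lambda$.

The summands of $\Gamma(x,x')$ lie in $[0,B^2]$ and have variance at most $B^2\Gamma_0(x,x')$. Put $\delta=1/(16t)$. By Bernstein's inequality,

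$$
|\Gamma(x,x')-\Gamma_0(x,x')|\le\delta\{1+\Gamma_0(x,x')\} \tag{8}
$$

fails with probability at most $2\exp\{-M\delta^2/(3B^2)\}$. Since $n\ge3$, we have $M/B^2=\{(n-1)^2/n\}^t\ge(4/3)^t$. There are at most $2^Kn^{2t}$ triples $(W,x,x')$, so (8) holds for all of them with probability tending to one. Assume that it does.

*An exact matching.* View $\Gamma$ as an integral operator with respect to $\lambda$, and use the supremum norm. By (8), $\|\Gamma-\mathsf P^2\|\le2\delta$. Hence $g=\Gamma1=M^{-1}\sum_jf_j$ satisfies $\|g-1\|\le2\delta$, and $\lambda g=1$.

The kernel $\mathsf P^{2i}$ keeps each coordinate with probability $(n-1)^{-2i}$ and otherwise redraws it uniformly. On functions of mean zero, it follows that $\|\mathsf P^{2i}\|\le t4^{-i}$, and so $\|(I-\mathsf P^2)^{-1}\|\le2t$.

By the symmetry of $\Gamma$, the operator $\phi\mapsto g\phi-\Gamma\phi$ preserves the space of functions of mean zero. It differs from $I-\mathsf P^2$ by at most $4\delta=1/(4t)$ in norm. It therefore has an inverse of norm at most $4t$ on that space. Consequently there is $\phi$ with

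$$
g\phi-\Gamma\phi=1-g,\qquad\|\phi\|\le8t\delta=1/2.
$$

The $M\times M$ matrix with entries

$$
M^{-1}f_j(x)\{1+\phi(x)-\lambda(f_j\phi)\}
$$

is nonnegative. Its sum over $x$ equals 1, and its sum over $j$ equals $g+g\phi-\Gamma\phi=1$. By Birkhoff's theorem, the support of a doubly stochastic matrix contains a permutation. This is the required bijection. ∎

### A.6 Proof of Proposition 2

Fix $W$, and suppose that $K_G'$ groups have leaders. Step 1 records $K_1-K_G'\ge(K_G-K_G')+r$ digits, which is enough for step 2. In step 3, at most $n-1$ residues are forbidden for $e$, so the mechanism is well defined and full.

The leaders' labels and the recorded digits are in bijection with $J$, so they are independent and uniform. The forbidden residues are $J_k-J_{k_g}-v_k(s)$, and hence each $e$ is a function of the recorded digits. Given those digits, the shifts of the groups with leaders are therefore independent and uniform. The remaining shifts and the coordinates of $s$ are distinct recorded digits.

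Thus $(x,s)$ is uniform on $\mathbb Z_n^{K_G+r}$ for every $W$. Since $U$ is a fixed function of $(x,s)$, conditioning on $U$ has zero defect.

Finally, with $\psi$ as in A.5,

$$
\beta^*=n^{-r}\sum_sE_x\,\psi\{\tilde x+v(s)\},
$$

where $\tilde x_k$ is the shift of the group containing $k$. For a uniformly drawn table, the summands are independent, lie in $[0,1]$ and have mean $\beta$. Hoeffding's inequality and a union bound over $\mathcal F$ give the stated error with probability at least $1-e^{-D}\ge3/4$. ∎
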